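# An Arcsine Law for Random Subnetwork Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive subnetwork training (RaPTr) saves compute by running each layer only with some probability, which it raises in stages. A stage is usually described by its expected depth. We show that expected depth does not determine even the exponent of the best attainable loss. We study linear residual networks whose layers take gradient steps on an in-context least-squares problem with source exponent $a$. If the layers are kept independently with probabilities $p_1\ge\dots\ge p_L$, whose average is bounded below, then the optimal loss is, up to constant factors,

$$\exp\Big(-a\sum_{j=1}^L\frac{\beta(p_j)}{j}\Big),\qquad \beta(p)=1+\frac2\pi\arcsin\sqrt p .$$

Keeping every layer with probability $1/2$ gives $L^{-3a/2}$. A linearly decaying keep probability with the same cost gives $L^{-2a}$, the rate of the full network. We also determine what happens at stage transitions. Raising a uniform keep probability lowers the loss of an optimal network with scalar weights by a constant factor, before any further training. Lowering it makes the expected loss of every near-optimal network exponentially large in $L$.

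## 1 Introduction

Stagewise pretraining reduces cost by using less than the full model for most of training. Stacking trains a small network and then grows it (Reddi et al., 2023). Dropping keeps the full network and skips layers at random (Huang et al., 2016; Zhang and He, 2020). Panigrahi et al. (2024) showed that dropping can compete with stacking when the subnetworks grow over time. Each stage of their method, RaPTr, always runs a set $\mathcal I$ of layers and keeps every other layer with probability $p$.

They compare the two approaches at equal average subnetwork length, which equalizes cost. It need not equalize what a stage can learn, because a dropping stage must find one set of weights that serves many subnetworks. This leads to our main question:

> *How does the best loss attainable in a stage depend on the probabilities with which its layers are kept?*

We answer it, up to constant factors, in a standard linear model of in-context regression. Our contributions are as follows.

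- We determine the optimal loss for **arbitrary independent keep probabilities** with average bounded below (§4). The lower bound allows arbitrary weight matrices, and explicit scalar weights attain it.
- We show that a RaPTr stage with $m$ fixed layers has optimal loss of order $\big((1+m)^{2-\beta(p)}L^{\beta(p)}\big)^{-a}$. We also characterize the keep probabilities that retain the rate of the full network (§4.1), and compute the exponent for dropping attention heads (§4.2).
- We prove that **stage transitions are asymmetric** (§5). Panigrahi et al. observed that the loss falls when subnetworks grow, and left this unexplained. In our model it provably falls, while the reverse transition makes it blow up.

## 2 Random Subnetworks of Linear Residual Networks

**Notation.** We write $X\asymp Y$ if $X/Y$ is bounded above and below by positive constants. Constants $c,C$ may change between lines and never depend on the depth $L$ or the dimension $d$.

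**Definition 2.1 ($L$-layer network).** A task is a symmetric $d\times d$ matrix $A$ with $0\preceq A\preceq I$, together with a unit vector $x$. Given weights $W=(W_1,\dots,W_L)$ and a mask $\zeta\in\{0,1\}^L$, the network computes

$$y^{(0)}=x,\qquad y^{(\ell)}=y^{(\ell-1)}-\zeta_\ell W_\ell A\,y^{(\ell-1)} .$$

The network is *aligned* if $W_\ell=\eta_\ell I$ for scalars $\eta_\ell$, called its *steps*.

This is the error recursion of a linear-attention transformer that performs preconditioned gradient descent in context (von Oswald et al., 2023; Ahn et al., 2023). There $A$ is the covariance of the prompt and $y^{(\ell)}$ is the error in the regression vector. Aligned networks are the residual networks with a shared matrix studied by Panigrahi et al., without normalization and with one trainable scale per layer.

**Definition 2.2 (Stage loss).** A *profile* is a vector $\mathbf p\in[0,1]^L$. Draw $\zeta_\ell\sim\mathrm{Bernoulli}(p_\ell)$ independently. For a fixed $a>0$, let

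$$\mathcal L_{\mathbf p}(W)=\sup_{A,x}\ \mathbb E_\zeta\big[(y^{(L)})^\top A^a y^{(L)}\big],\qquad \mathcal L^*_{\mathbf p}=\inf_W\mathcal L_{\mathbf p}(W).$$

The case $a=1$ is the excess least-squares loss. Other values correspond to the usual source conditions. For steps $\eta$, define

$$Q(\lambda)=\mathbb E\prod_\ell(1-\zeta_\ell\eta_\ell\lambda)^2=\prod_\ell\big(1-2p_\ell\eta_\ell\lambda+p_\ell\eta_\ell^2\lambda^2\big).$$

**Lemma 2.3 (Reduction to aligned networks).** An aligned network has loss $\mathcal L_{\mathbf p}(\eta)=\max_{0\le\lambda\le1}\lambda^aQ(\lambda)$. For any $W$, the steps $\eta_\ell=\max\{0,(W_\ell)_{11}\}$ satisfy $\mathcal L_{\mathbf p}(\sigma\eta)\le\mathcal L_{\mathbf p}(\sigma W)$ for every profile and every $\sigma>0$.

*Proof.* The first claim follows by diagonalizing $A$. For the second, take $A=\lambda e_1e_1^\top$ and $x=e_1$. The first coordinate of the output is $\prod_\ell(1-\zeta_\ell\sigma(W_\ell)_{11}\lambda)$. Replacing a negative step by zero can only decrease $Q$. ∎

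The order of the layers therefore does not affect $\mathcal L^*_{\mathbf p}$, and we index them so that $p_1\ge\dots\ge p_L$. For aligned networks we also consider the average loss over a power-law spectrum,

$$\bar{\mathcal L}_{\mathbf p}(\eta)=\int_0^1\lambda^{a-1}Q(\lambda)\,d\lambda .$$

## 3 Illustration: Dropping a Layer Rotates Its Zeros

Put $s_\ell=\sqrt{p_\ell}\,\eta_\ell$ and $\theta_\ell=\arccos\sqrt{p_\ell}$. Then

$$\log Q(\lambda)=\sum_\ell G(s_\ell\lambda,\theta_\ell),\qquad G(v,\theta)=\log|1-ve^{i\theta}|^2. \tag{1}$$

A layer that is always kept places a double zero on the real axis. A layer that is sometimes dropped places its two zeros on the rays at angles $\pm\theta_\ell$. In these terms, $\beta(p_\ell)=2-2\theta_\ell/\pi$.

Small eigenvalues require long steps, and the other layers must cancel the growth that long steps cause at larger eigenvalues. Suppose all layers have angle $\theta$, and try $s_j=(L/j)^{1/\gamma}$ with $0<\gamma<1$. For small $\lambda$, replacing the sum in (1) by an integral gives

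$$\gamma L\lambda^\gamma\int_0^\infty G(v,\theta)\,\frac{dv}{v^{1+\gamma}}=2\pi L\lambda^\gamma\,\frac{\cos(\gamma(\pi-\theta))}{\sin\pi\gamma}.$$

This is positive exactly when $1/\gamma>\beta$. It suggests that the longest affordable step has order $L^\beta$, and that eigenvalues below $L^{-\beta}$ cannot be learned. The calculation is only motivation and is not used in the proofs.

## 4 The Depth Scaling Law

Define the *resolution* of a sorted profile by

$$R(\mathbf p)=\exp\sum_{j=1}^L\frac{\beta(p_j)}{j}.$$

**Theorem 4.1 (Arcsine law).** Let $a>0$ and $\bar p\in(0,1]$. There are $c=c(a)>0$ and $C=C(a,\bar p)$ such that, for all $d$ and $L$ and every profile with $\frac1L\sum_jp_j\ge\bar p$,

$$c\,R(\mathbf p)^{-a}\ \le\ \mathcal L^*_{\mathbf p}\ \le\ C\,R(\mathbf p)^{-a}.$$

The same bounds hold for $\inf_\eta\bar{\mathcal L}_{\mathbf p}(\eta)$. The lower bounds do not need the condition on the average.

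The proof is in Appendix B. It uses a holomorphic map of the half-plane whose boundary angle follows the sequence $\theta_1,\theta_2,\dots$. Poisson's formula for this map gives a distribution of eigenvalues on which no choice of steps does well. Sampling the boundary of a similar map at integer points gives steps that attain the bound. The longest steps go to the layers that are kept most often.

### 4.1 Comparisons between profiles

The following cases are read off from the definition of $R$. Here $p\in(0,1)$ and $\kappa\in(0,1]$ are fixed.

| Stage | Profile | Order of $R$ |
|---|---|---|
| Full model | $p_j=1$ | $L^2$ |
| Stacking | $pL$ layers always kept, the rest never | $L^2$ |
| Uniform dropping | $p_j=p$ | $L^{\beta(p)}$ |
| RaPTr with $m$ fixed layers | $m$ ones, then $p$ | $(1+m)^{2-\beta(p)}L^{\beta(p)}$ |
| Linear decay | $p_j=1-\kappa j/L$ | $L^2$ |

For $p=\frac14,\frac12,\frac34$, the exponent $\beta(p)$ equals $\frac43,\frac32,\frac53$. A stage that keeps half the layers uniformly runs $L/2$ layers on average, but it only matches a static network of depth about $L^{3/4}$.

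**Corollary 4.2.** A sequence of profiles with averages bounded below satisfies $\mathcal L^*_{\mathbf p}\asymp L^{-2a}$ if and only if

$$\sum_{j=1}^L\frac{\sqrt{1-p_j}}{j}=O(1).$$

*Proof.* We have $\log(L^2/R)=\sum_j(2-\beta(p_j))/j+O(1)$ and $\frac2\pi\sqrt{1-p}\le2-\beta(p)\le\sqrt{1-p}$. ∎

Uniform dropping retains the full rate only when $1-p=O(1/\log^2L)$. At a fixed $p<1$, RaPTr retains it only when a constant fraction of the layers is fixed. For linear decay the sum is at most $2$, although a constant fraction of the compute is saved. This is consistent with the empirical preference for linear decay in Huang et al. (2016).

### 4.2 Subnetworks beyond depth

RaPTr can also drop attention heads. To model this, replace $\zeta_\ell W_\ell$ by $\sum_{i=1}^h\zeta_{\ell,i}W_{\ell,i}$, with independent $\mathrm{Bernoulli}(p)$ masks.

**Corollary 4.3.** For fixed $p>0$, the optimal loss with $h$ heads per layer has order $L^{-a\beta_h}$, where

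$$\beta_h=2-\frac2\pi\arctan\sqrt{\frac{1-p}{hp}} .$$

*Proof.* As in Lemma 2.3, it suffices to consider scalar heads $\eta_1,\dots,\eta_h$. Let $\xi=\sum_i\zeta_i\eta_i$ and $\hat p=hp/(1-p+hp)$. Cauchy–Schwarz gives $\mathbb E\xi^2\ge(\mathbb E\xi)^2/\hat p$, with equality for equal heads. Hence, with $\eta=\mathbb E\xi/\hat p$,

$$\mathbb E(1-\xi\lambda)^2\ge1-2\hat p\eta\lambda+\hat p\eta^2\lambda^2,$$

again with equality for equal heads. The optimum thus equals that of uniform layer dropping at probability $\hat p$, and $\beta(\hat p)=\beta_h$. ∎

At $p=1/2$ with twelve heads, the exponent is about $1.82$. Dropping whole layers at the same cost gives $1.5$.

## 5 Loss Behavior at Stage Transitions

The stability theorem of Panigrahi et al. bounds the size of the change in loss at a transition, but it does not give the sign. We therefore ask:

> *If a network has solved one stage, what is its loss at the start of the next?*

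We consider uniform profiles and write $\mathcal L_p$ for the loss at keep probability $p$.

**Theorem 5.1.** Fix $a>0$, $p\in(0,1]$ and $\Gamma\ge1$. The following hold for all sufficiently large $L$, with constants $c>0$ independent of $L$ and of the weights.

**(a) Raising $p$ lowers the loss.** If $p<1$ and the aligned network $\eta$ minimizes $\mathcal L_p$, then

$$\mathcal L_{p'}(\eta)\le(p/p')^{c}\,\mathcal L_p(\eta)\qquad\text{for all }p'\in[p,1].$$

**(b) The gain is at most a constant factor.** If $\mathcal L_p(W)\le\Gamma\mathcal L_p^*$, then $\mathcal L_{p'}(W)\ge c\,\mathcal L_p(W)$ for all $p'\in[p,1]$.

**(c) Lowering $p$ makes the loss blow up.** Fix also $p'\in(0,p)$ and $\sigma>0$. If $\mathcal L_p(W)\le\Gamma\mathcal L_p^*$, then

$$\mathcal L_{p'}(\sigma W)\ge e^{cL}.$$

The proof is in Appendix C. Part (a) uses no rescaling, so the mean update changes at the transition and the usual variance argument for dropout does not apply. Part (b) shows that the better exponent of the next stage still has to be learned. Part (c) covers every fixed uniform rescaling, including $\sigma=p/p'$ and $\sigma=\sqrt{p/p'}$.

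In this model, then, an increasing schedule starts each stage with a loss below the previous optimum. A decreasing schedule that solves each stage starts the next with a loss exponentially worse than that of the zero network.

## 6 Related Works

**Stochastic depth.** Huang et al. (2016) introduced random layer skipping and the linear decay rule. Hayou and Ayed (2021) studied keep probabilities through regularization and signal propagation. Maass and Chizat (2026) analyze dropout dynamics in large residual networks, and Yao (2026) gives approximation bounds for networks with independently masked edges.

**Depth and step sizes.** The case $p_j\equiv1$ of Theorem 4.1 is classical Chebyshev acceleration (Young, 1953). Velikanov and Yarotsky (2024) give tight bounds for power-law spectra. Bordelon et al. (2025) derive the depth law $L^{-a}$ for in-context regression with tied layers. Agarwal et al. (2021) stabilize Chebyshev steps against additive noise. Altschuler and Parrilo (2024) use potential theory to prove almost-sure acceleration with random steps. Their arcsine is the distribution of the inverse steps, and plays a different role from ours. We know of no published sharp rate for randomly skipped steps.

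**Corners and restricted zeros.** That an exterior angle determines a polynomial exponent goes back to Szegő (1925). It also appears in work of Halász and Erdélyi on Markov inequalities with restricted zeros (see Erdélyi, 2002). The closest work in optimization is Yarotsky (2025), who designs infinite-memory methods from contours with exterior angle $\beta\pi$ and obtains the rate $t^{-a\beta}$. In our setting there is no memory, the masks impose the angle, and the angle varies between layers. The sum defining $R$ is analogous to the integral in Ahlfors' distortion theorem. Placing zeros by discretizing a boundary measure is a standard device of potential theory.

## 7 Limitations, Conclusion and Future Work

We determined the optimal stage loss for independent layer masks and showed that, between uniform stages, growing subnetworks is safe while shrinking them is not.

The model is linear and has no normalization. The lower bounds do not cover networks that store momentum or transform the covariates in the residual stream. The results concern the loss averaged over masks, which rare masks can dominate, so a typical subnetwork may do much better. They describe optima and do not show that gradient training finds them. We have not optimized constants or run experiments. Masks of fixed length and mask-dependent rescaling, including the square-root rule of Panigrahi et al., remain open.

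## Appendix A. Useful Lemmas

Unless stated otherwise, networks are aligned and have nonnegative steps. By Lemma 2.3 and its proof, this loses nothing in the lower bounds. Let $T$ have density $2/(\pi(1+t^2))$ on $(0,\infty)$, and put

$$M(r)=\sum_\ell\log(1+s_\ell r).$$

For $v\ge0$, the function $G(v,\theta)$ is nondecreasing in $\theta\in[0,\pi]$. In particular,

$$2\log|1-v|\le G(v,\theta)\le2\log(1+v). \tag{2}$$

**Lemma A.1 (Poisson's formula).** Let $g$ be holomorphic on $\mathbb H=\{\operatorname{Re}w>0\}$ and omit $(-\infty,0]$. Suppose that $g(\bar w)=\overline{g(w)}$ and that $g$ extends continuously to $i\mathbb R\setminus\{0\}$. Then for every $r>0$,

$$\mathbb E\log|1+g(irT)|=\log(1+g(r)),$$

and the expectation converges absolutely.

*Proof.* The principal logarithm of $1+g$ is holomorphic and has bounded imaginary part. Map the unit disk onto $\mathbb H$, sending $0$ to $r$. By Parseval's identity, a holomorphic function on the disk with bounded imaginary part lies in $H^2$. Its value at $0$ is therefore the mean of its boundary values. Take real parts and use the symmetry. ∎

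**Lemma A.2.** Let $Z$ be either $\mathcal L_{\mathbf p}(\eta)$ or $\bar{\mathcal L}_{\mathbf p}(\eta)$. With constants depending only on $a$:

1. If $\lambda>0$ is random and $\log\lambda$ has density at most $2$, then $\mathbb E[\log(\lambda^aQ(\lambda)/Z);\ \lambda\le1]\le2$.
2. For $\lambda\ge1$, we have $\log Q(\lambda)\le C(L+\log^+Z)+2L\log\lambda$.
3. For $0<r\le1$, we have $\mathcal L_{\mathbf p}(\eta)\ge(r/2)^ae^{-CM(r)}$.

*Proof.* Part 1 follows from $\log z\le z$ and the definition of $Z$. For the other parts we use

$$2\int_{1/2}^1\log|1-su|\,du\ \ge\ \log(1+s)-C\min\{1,s\}\qquad(s\ge0).$$

For $s\le1/2$ this follows from $\log(1-su)\ge-2s$. For $s\ge4$ it follows from $|1-su|\ge(1+s)/5$. In between, the integral is bounded. Combining it with (1) and (2) gives

$$\frac2r\int_{r/2}^r\log Q\ \ge\ 2M(r)-C\sum_\ell\min\{1,s_\ell r\}. \tag{3}$$

The right side is at least $-CM(r)$, which proves part 3.

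For $r=1$, part 1 bounds the left side of (3) by $\log Z+C$. Thus $M(1)\le C(L+\log^+Z)$. Part 2 follows because (2) gives $\log Q(\lambda)\le2M(1)+2L\log\lambda$ for $\lambda\ge1$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 The comparison map

Write $\beta_j=\beta(p_j)$, $\beta_0=2$ and $\Delta_j=\beta_{j-1}-\beta_j\ge0$. Then

$$\sum_j\Delta_j\le1,\qquad \theta_j=\frac\pi2\sum_{i\le j}\Delta_i .$$

For $\alpha\in\{1,3\}$, define on $\mathbb H$, with principal powers,

$$\varphi(w)=w^2\prod_{j=1}^L\frac{(1+w/j)^{\Delta_j}}{(1+\alpha w/j)^{2\Delta_j}} .$$

For $t>0$ we have $\varphi(it)=-\rho(t)e^{-i\vartheta(t)}$, where

$$\rho(t)=|\varphi(it)|,\qquad \vartheta(t)=\sum_j\Delta_j\chi(t/j),\qquad \chi(t)=2\arctan\alpha t-\arctan t .$$

**Lemma B.1.** The following hold with absolute constants.

1. We have $0\le\vartheta<\pi$, and $\varphi$ omits $(-\infty,0]$ on $\mathbb H$.
2. The slope $d\log\rho/d\log t$ lies in $[1/2,2]$.
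3. We have $1/13\le\rho(1)\le1$ and $\rho(L)\asymp R(\mathbf p)$. Also $\rho(t)/\rho(t')\ge(t/t')^{\beta_L}/13$ for $t\ge t'$.
4. If $\alpha=1$, then $\vartheta(t)\le\theta_j+\varepsilon_jt$, where $\varepsilon_j=\sum_{i>j}\Delta_i/i$. Moreover $\sum_{j=1}^L\varepsilon_j\le1$.
5. If $\alpha=3$, then $\vartheta(t)\ge\theta_j$ for $t\ge j$.

*Proof.* (1) We have $0<\chi<\pi$. The continuous argument of $\varphi$ that vanishes on the positive axis is a bounded harmonic function. Its boundary values at $\pm it$ are $\pm(\pi-\vartheta(t))$. By the maximum principle, it lies strictly between $-\pi$ and $\pi$ in $\mathbb H$.

(2) The slope equals $2-\sum_j\Delta_j\,\omega(t^2/j^2)$, where

$$\omega(u)=\frac{2\alpha^2u}{1+\alpha^2u}-\frac u{1+u}\ge0 .$$

For $\alpha=1$ we have $\omega\le1$. For $\alpha=3$ we have $\omega(u)=1+\frac{7u-1}{(1+u)(1+9u)}\le1+\frac7{16}$.

(3) Let $\rho_0(t)=t^2\prod_j\max\{1,t/j\}^{-\Delta_j}$. The quantity $(1+\alpha^2t^2)/\sqrt{1+t^2}$ lies between $\max\{1,t\}$ and $13\max\{1,t\}$, so $\rho_0/13\le\rho\le\rho_0$. The logarithmic slope of $\rho_0$ is $\beta_j$ on $(j,j+1)$ for $j<L$, and is $\beta_L$ on $(L,\infty)$. Also $\rho_0(1)=1$, so

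$$\log\rho_0(L)=\sum_{j=1}^{L-1}\beta_j\log(1+1/j)=\log R+O(1).$$

(4) Use $\arctan(t/i)\le\pi/2$ for $i\le j$ and $\arctan(t/i)\le t/i$ for $i>j$. Exchanging sums gives $\sum_j\varepsilon_j=\sum_i\Delta_i(i-1)/i\le1$.

(5) For $t\ge1$,

$$\chi(t)-\frac\pi2=\arctan\frac1t-2\arctan\frac1{3t}\ge\frac{\pi}{4t}-\frac2{3t}>0 .$$

Apply this to the terms with $i\le j$ and discard the others. ∎

### B.2 The lower bound

Take $\alpha=1$. The next lemma limits what layer $j$ can achieve, whatever its step.

**Lemma B.2.** For every $s\ge0$ and every $j$, we have $\mathbb E\,G(s\rho(T),\theta_j)\ge-C\varepsilon_j$ with an absolute constant $C$.

*Proof.* Assume $s>0$. Lemma A.1 with $g=s\varphi$ gives

$$\mathbb E\,G(s\rho(T),\vartheta(T))=2\log(1+s\varphi(1))\ge0 .$$

It therefore suffices to prove $\mathbb E D(T)\le C\varepsilon_j$, where

$$D(t)=G(s\rho(t),\vartheta(t))-G(s\rho(t),\theta_j)=\log\frac{\cosh y-\cos\vartheta(t)}{\cosh y-\cos\theta_j},\qquad y=\log(s\rho(t)).$$

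By Lemma B.1(2), $y$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The density of $y(T)$ at the point $y(t)$ is at most $\min\{1,2/t\}$.

Where $|y|\ge1$, Lemma B.1(4) gives $D\le\varepsilon_jt/(\cosh y-1)$. This region contributes at most $C\varepsilon_j$.

Where $|y|<1$, we have $e^{-2}t_0\le t\le e^2t_0$, with $t_0$ defined by $y(t_0)=0$. Put $b=2\sin(\theta_j/2)$ and $h=e^2\varepsilon_jt_0$, so that $2\sin(\vartheta(t)/2)\le b+h$. Since $2\cosh y-2\ge y^2$,

$$D\le\log\frac{y^2+(b+h)^2}{y^2+b^2}.$$

The right side is nonnegative and has integral $2\pi h$ over $\mathbb R$. The density is at most $2e^2/t_0$, so this region also contributes at most $C\varepsilon_j$. ∎

Let $Z$ be either loss. Since $R\ge1$, we may assume $Z\le1$. Draw the eigenvalue $\lambda=\rho(T)/\rho(L)$. Summing Lemma B.2 over the layers gives

$$\mathbb E\log Q(\lambda)\ge-C\sum_j\varepsilon_j\ge-C. \tag{4}$$

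We now bound the same expectation from above. When $T>L$, we have $1<\lambda\le(T/L)^2$. By Lemma A.2(2),

$$\mathbb E[\log Q(\lambda);\ T>L]\le\int_L^\infty\big(CL+4L\log(t/L)\big)\frac{dt}{t^2}\le C .$$

When $T\le L$, write

$$\log Q(\lambda)=\log\frac{\lambda^aQ(\lambda)}{Z}+\log\big(Z\rho(L)^a\big)-a\log\rho(T).$$

The first term contributes at most $2$ by Lemma A.2(1). The last contributes at most $C$, because $|\log\rho(t)|\le2|\log t|+\log13$. Together with (4), this gives

$$\Pr(T\le L)\,\log\big(Z\rho(L)^a\big)\ge-C .$$

Since $\Pr(T\le L)\ge1/2$ and $\rho(L)\asymp R$, we conclude that $Z\ge cR^{-a}$. ∎

### B.3 The upper bound

Put $p_{\min}=\bar p/2$. At least $p_{\min}L$ layers have $p_j\ge p_{\min}$. Set the steps of the other layers to zero and remove them from the profile. This reduces $R$ by a factor of at most $p_{\min}^{-2}$. We may thus assume $p_L\ge p_{\min}$, so that $\beta_L\ge\beta(p_{\min})>1$.

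Take $\alpha=3$, and set $\theta_j=\theta_L$ for $j>L$. Lemma B.1(5) remains true for these indices.

**Lemma B.3.** For every $s>0$, we have $\int_0^\infty G(s/\rho(t),\vartheta(t))\,dt=0$.

*Proof.* Lemma A.1 with $g=s/\varphi$ gives

$$\int_0^\infty G(s/\rho(t),\vartheta(t))\,\frac{r^2}{r^2+t^2}\,dt=\pi r\log(1+s/\varphi(r)).$$

The function $G(s/\rho,\vartheta)$ is integrable on bounded intervals by that lemma, and is $O(t^{-\beta_L})$ at infinity. Let $r\to\infty$ and use dominated convergence. The right side tends to zero because $\varphi(r)$ grows like $r^{\beta_L}$. ∎

**Lemma B.4.** There is an absolute constant $C_0$ with the following property. For every integer $K\ge1$ and every $z>0$, the function $v(t)=z\rho(K)/\rho(t)$ satisfies

$$\sum_{j\ge K}G(v(j),\theta_j)\le C_0K-(2K-C_0)\log(1+z).$$

*Proof.* For $t\in[j,j+1]$, Lemma B.1 gives $\theta_j\le\vartheta(t)$ and $0\le v(j)-v(t)\le6v(t)/t$. Monotonicity in the angle, the triangle inequality and $|1-ve^{i\vartheta}|\ge|1-v|$ then give

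$$G(v(j),\theta_j)\le G(v(t),\vartheta(t))+2\log\Big(1+\frac{6v(t)}{t\,|1-v(t)|}\Big).$$

Integrate over $t$, sum over $j$, and apply Lemma B.3:

$$\sum_{j\ge K}G(v(j),\theta_j)\le-\int_0^KG(v,\vartheta)\,dt+2\int_K^\infty\log\Big(1+\frac{6v}{t|1-v|}\Big)dt. \tag{5}$$

We estimate both integrals using $dt/t\le2|dv|/v$, which is Lemma B.1(2).

*First integral.* Here $v\ge z$. If $z\ge2$, then (2) gives $G\ge2\log((1+z)/3)$. If $z<2$, the integral is at least $-4K\int_0^2\big|\log|1-v|\big|\,dv/v\ge-CK$. In both cases,

$$\int_0^KG(v,\vartheta)\,dt\ge2K\log(1+z)-CK .$$

*Second integral.* Here $v\le z$. The region $|\log v|\ge1$ contributes at most

$$12\int_{0<v\le z,\ |\log v|\ge1}\frac{dv}{|1-v|}\le C\log(1+z).$$

For the remaining region, define $t_0$ by $v(t_0)=1$, so that $t_0\le K\max\{1,z\}^2$. Where $|\log v|<1$, we have $e^{-2}\le t/t_0\le e^2$ and $|1-v|\ge c|t-t_0|/t$. The integrand is then at most $\log(1+C/|t-t_0|)$. This region contributes at most $C\log(2+t_0)\le C(K+\log(1+z))$.

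Substituting these estimates into (5) proves the lemma. ∎

**The network.** Fix $K$ with $2K-C_0\ge a+1$. Fix $\tau\in(0,1/2]$ so small that

$$\frac{26\tau}{\beta(p_{\min})-1}\le\frac{p_{\min}}2,$$

and let $J=\lfloor\tau L\rfloor$. If $J<K$, then $L$ and $R$ are bounded and the zero network suffices. Otherwise take

$$\eta_j=\begin{cases}0,&j<K,\\[2pt] \dfrac{\rho(J)}{2\sqrt{p_j}\,\rho(j)},&K\le j\le J,\\[8pt] 1,&J<j\le L.\end{cases}$$

Fix $\lambda\in(0,1]$ and use Lemma B.4 with $z=\lambda\rho(J)/(2\rho(K))$. Then $v(j)=s_j\lambda$ for $K\le j\le J$.

It remains to compare the unit steps with the tail of the infinite sum. For $j>J$ we have $v(j)\le1/2$, so (2) and Lemma B.1(3) give

$$\sum_{j>J}G(v(j),\theta_j)\ge-4\sum_{j>J}v(j)\ge-\frac{26\lambda J}{\beta_L-1}\ge-p_{\min}(L-J)\lambda .$$

Each of the $L-J$ unit steps contributes $\log(1-p_j\lambda(2-\lambda))\le-p_{\min}\lambda$ to $\log Q$. Together they therefore contribute no more than the tail, and

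$$\log Q(\lambda)\le\sum_{j\ge K}G(v(j),\theta_j)\le C-(a+1)\log(1+z).$$

Finally, $\rho(K)\le K^2$ and $\rho(J)\ge(J/L)^2\rho(L)\ge cR$. Hence

$$Q(\lambda)\le C(1+R\lambda)^{-a-1}\qquad(0\le\lambda\le1),$$

and both losses are at most $CR^{-a}$. ∎

## Appendix C. Proof of Theorem 5.1

Write $\beta=\beta(p)$, $\gamma=1/\beta$ and $\mathcal L_p(\eta)=\delta^a$. Constants may depend on the parameters fixed in the theorem. In parts (b) and (c), $\eta$ is obtained from $W$ by Lemma 2.3. In all three parts, Theorem 4.1 gives $\delta\le CL^{-\beta}$.

### C.1 Proof of part (a)

A minimizer exists because, for $p<1$, we have $Q(1)\to\infty$ as $\|\eta\|\to\infty$. We first show that every minimizer satisfies $0\le\eta_\ell\le1/\delta$.

Suppose not, and clip every step to this interval. On $[0,\delta)$ the clipped network has $Q\le1$, so $\lambda^aQ<\delta^a$. On $[\delta,1]$ each changed factor strictly decreases, and all factors are positive. The maximum of $\lambda^aQ$ on $[0,1]$ is then below $\delta^a$, a contradiction.

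For large $L$ we have $4\delta\le1$. Lemma A.2(3) with $r=4\delta$ gives $M(4\delta)\ge c$, and hence $\sum_\ell\eta_\ell\ge c/\delta$. For $\lambda\le3\delta/2$, each factor of $Q$ is at most $\exp(-p\eta_\ell\lambda/2)$. For $3\delta/2\le\lambda\le1$, we have $Q\le(2/3)^a$. Thus, for some $c\in(0,a]$,

$$Q(\lambda)\le e^{-cu},\qquad\lambda^aQ(\lambda)\le\delta^au^a,\qquad\text{where }u=\min\{1,\lambda/\delta\}.$$

Let $t=p'/p\ge1$. A factor $q$ at probability $p$ becomes $1+t(q-1)$ at probability $p'$, and this is at most $q^t$ by Bernoulli's inequality. Since $e^{(t-1)u}\ge1+(t-1)u\ge tu$,

$$\mathcal L_{p'}(\eta)\le\max_\lambda\lambda^aQ(\lambda)^t\le\delta^a\sup_{0<u\le1}u^ae^{-c(t-1)u}\le\delta^at^{-c}.\qquad∎$$

### C.2 A bound on the number of long steps

The variable $rT^\beta$ has density $r^\gamma k_r(\lambda)$, where

$$k_r(\lambda)=\frac{2\gamma}{\pi}\,\frac{\lambda^{\gamma-1}}{r^{2\gamma}+\lambda^{2\gamma}} .$$

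Apply Lemma A.1 at the point $1$ to $g(w)=s_\ell rw^\beta$ for each nonzero step. Since $\pi\beta/2=\pi-\theta_\ell$, summing gives

$$2M(r)=r^\gamma\int_0^\infty\log Q(\lambda)\,k_r(\lambda)\,d\lambda. \tag{6}$$

For $\lambda=rT^\beta\le1$, we have $\log Q\le a\log(\delta/\lambda)\le a\log^+(\delta/r)+2a|\log T|$. For $\lambda>1$, use Lemma A.2(2) and $k_r(\lambda)\le\lambda^{-\gamma-1}$. It follows that

$$M(r)\le C\big(1+Lr^\gamma+\log^+(\delta/r)\big)\qquad(0<r\le1). \tag{7}$$

No optimality was used here. The bound (7) holds for all nonnegative steps and every positive uniform keep probability, including when $\delta>1$.

### C.3 Proof of part (b)

Take $r=L^{-\beta}$. Then (7) gives $M(r)\le C$. By concavity, the corresponding sum at probability $p'\ge p$ satisfies

$$\sum_\ell\log(1+\sqrt{p'}\,\eta_\ell r)\le\sqrt{p'/p}\;M(r)\le C .$$

Lemma A.2(3) at probability $p'$ now gives

$$\mathcal L_{p'}(W)\ge\mathcal L_{p'}(\eta)\ge cL^{-a\beta}\ge c\,\mathcal L_p(W).\qquad∎$$

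### C.4 Proof of part (c)

We show that a near-optimal network has more long steps than (7) allows at any smaller keep probability, unless its loss there is exponentially large.

Let $r_0=D\delta$ for a large constant $D$. For large $L$ we have $r_0\le1$, and Lemma A.2(3) gives $M(r_0)\ge1$. For $r_0\le r\le1$, identity (6) gives

$$\frac{2M(r_0)}{r_0^\gamma}-\frac{2M(r)}{r^\gamma}=\int_0^\infty\log Q\,(k_{r_0}-k_r)\,d\lambda,\qquad k_{r_0}-k_r\ge0 .$$

We split the integral into three ranges.

- On $(0,\delta)$, use $\log Q\le a\log(\delta/\lambda)$ and $k_{r_0}\le\frac{2\gamma}\pi\lambda^{\gamma-1}r_0^{-2\gamma}$. The contribution is at most $\frac{2a}{\pi\gamma}D^{-\gamma}r_0^{-\gamma}$, which is at most $r_0^{-\gamma}$ for large $D$.
- On $[\delta,1]$, we have $\log Q\le0$.
- On $(1,\infty)$, use Lemma A.2(2) and $k_{r_0}-k_r\le r^{2\gamma}\lambda^{-\gamma-1}$. The contribution is at most $CLr^{2\gamma}$.

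Hence $2M(r)/r^\gamma\ge r_0^{-\gamma}-CLr^{2\gamma}$. Since $r_0^{-\gamma}\ge cL$, there is a constant $r_*\in(0,1]$ such that

$$M(r)\ge cLr^\gamma\qquad(r_0\le r\le r_*). \tag{8}$$

Now consider the steps $\sigma\eta$ at probability $p'$, and mark the corresponding quantities with primes. Concavity gives $M'(r)\ge\min\{1,\sigma\sqrt{p'/p}\}\,M(r)$. Combining (8) with (7) at probability $p'$,

$$c_1Lr^\gamma\le C_1\big(1+Lr^{\gamma'}+\log^+(\delta'/r)\big)\qquad(r_0\le r\le r_*).$$

Because $p'<p$, we have $\gamma'>\gamma$. Fix a constant $r\le r_*$ with $C_1r^{\gamma'}\le c_1r^\gamma/2$. For large $L$ we have $r_0\le r$, and the inequality forces $\log\delta'\ge cL$. Therefore

$$\mathcal L_{p'}(\sigma W)\ge\mathcal L_{p'}(\sigma\eta)=(\delta')^a\ge e^{cL}.\qquad∎$$
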